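# Near-Minimax Out-of-Distribution Uncertainty Sets Based on Certified Pooling in Wasserstein Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision must be made for an unobserved target distribution, using $n$ observations from each of $M$ sources. The sources and the target are drawn from one unknown meta-distribution. We determine, up to logarithmic factors, how small an uncertainty set with a distribution-free coverage guarantee can be. The result covers the 1- and 2-Wasserstein metrics on $[0,1]^d$, every dimension and every level of heterogeneity. A ball enclosing the empirical sources can have radius of order $r=n^{-1/d}$ however many sources are available. For order $p$, dimension $d\ge4p$ and unknown population radius $R\le r$, the optimal radius is instead $(n\min\{M,(r/R)^p\})^{-1/d}$. We construct a ball that attains this rate without knowing $R$, and prove that no valid set of any shape does better. In particular, five observations per source suffice to certify the full benefit of pooling identical sources. If the population radius ignores a fixed fraction of outlying sources, the benefit saturates at $M=n$, and we determine the optimal rate in that case too.

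## 1 Introduction

Distributionally robust optimization chooses a decision by solving

$$\min_{\mathbf x\in\mathcal X}\ \sup_{\mathbb P\in\mathcal U}\ \mathbb E_{\xi\sim\mathbb P}\{f(\mathbf x,\xi)\}.\tag{1.1}$$

Its value is a cost guarantee when $\mathcal U$ contains the target law. That guarantee is informative when $\mathcal U$ is small.

Li et al. (2026) and Han (2026) study (1.1) when the target has never been sampled. They model the target and the sources $\mathbb P_1,\dots,\mathbb P_M$ as independent draws from a meta-distribution $\Psi$. Han's meta-distribution support learning (MDSL) fits a soft enclosing Wasserstein ball to the empirical sources, and an enlargement of this ball is shown to cover the target.

That analysis does not say whether the ball is as small as the data allow. Empirical sources differ both because their laws differ and because they are noisy, and an enclosing ball pays for both. If the laws were known to be close, one could pool all $Mn$ observations. The difficulty is that their closeness must itself be certified from the data.

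**Problem 1.** *Each source is observed through $n$ independent samples. Call a data-driven set $\widehat{\mathcal U}$ valid if, for every meta-distribution $\Psi$,*

$$\Pr_{\rm train}\{\Psi(\widehat{\mathcal U})\ge1-\nu\}\ge1-\delta.\tag{1.2}$$

*Determine the smallest Wasserstein diameter of a valid set as a function of $M$, $n$ and the unknown heterogeneity of $\Psi$, and construct a set attaining it.*

**Assumption 1** (Standing conditions). *The observation space is $\Xi=[0,1]^d$, the order is $p\in\{1,2\}$, and $\nu\in(0,1/4]$ and $\delta\in(0,1/10]$ are fixed. We have $n\ge5$ and $M\ge M_0(\nu,\delta)$ for a sufficiently large constant $M_0$.*

### Related Work

**Building uncertainty sets from several sources.** Existing constructions center a ball at a barycenter (Lau and Liu, 2022), or intersect or aggregate transport balls (Rychener et al., 2024; Li and Wu, 2026; Şen et al., 2026). Li et al. (2026) and Han (2026) learn the radius and prove coverage of a fresh distribution. To our knowledge, the optimal size of a valid set has not been determined.

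**Honest inference and tolerant testing.** Robins and van der Vaart (2006) build confidence sets by estimating the error of a pilot estimator on held-out data, and we use this principle. Canonne et al. (2022) and Kania et al. (2025) determine tolerant testing rates in total variation and related norms. Our fine-scale statistic descends from the sample-split chi-square statistic of Canonne et al. Our lower bounds use moment matching, as in their work and Wu and Yang (2016). Multiscale transport bounds and tests appear in Do Ba et al. (2011) and Weed and Bach (2019). With one source, the high-dimensional goodness-of-fit rate is $n^{-2/d}$ (see Chewi et al., 2024). Our radius can be far below this rate, where no source can be checked individually.

**Learning from batches.** Levi et al. (2013) test whether a collection of discrete laws is homogeneous. Qiao and Valiant (2018) estimate a common law from partly untrusted batches, with error bounds that assume a given level of heterogeneity. Requirement (1.2) permits no such assumption.

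### Contributions

Throughout, put

$$s:=\max\{d,2p\},\qquad r:=n^{-1/s}.$$

Up to logarithms, $r$ is the worst-case error of one empirical source.

1. **The optimal size.** If the population MDSL objective is at most $R^p$, the optimal diameter of a valid set is, up to a power of $\log(Mn)$,
$$\rho_{\rm c}(R):=R+r(R/r)^{p/s}+t_{\rm c},\qquad t_{\rm c}:=\max\{(Mn)^{-1/d},(Mn^2)^{-1/(4p)}\}.\tag{1.3}$$
2. **The optimal size with outliers.** If a ball of radius $R$ has $\Psi$-mass at least $1-\nu/2$, the corresponding answer is
$$\rho_{\rm q}(R):=R+r(R/r)^{p/s}+t_{\rm q},\qquad t_{\rm q}:=\max\{(Mn)^{-1/d},n^{-2/d},n^{-1/(2p)}\}.\tag{1.4}$$
3. **Adaptive constructions.** Both rates are attained by Wasserstein balls with finitely supported centers, without knowledge of $R$ and without smoothness or growth conditions. The lower bounds apply to arbitrary sets.

For $d\ge4p$ and $R\le r$, the rates take the form $(nM_{\rm eff})^{-1/d}$.

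| Setting | Effective number of sources $M_{\rm eff}$ |
|---|---|
| Ball enclosing the empirical sources | $1$ |
| Optimal valid set, with outliers | $\min\{M,\ n,\ (r/R)^p\}$ |
| Optimal valid set, MDSL objective | $\min\{M,\ (r/R)^p\}$ |
| Pooling with the MDSL objective known in advance | $\min\{M,\ (r/R)^d\}$ |

**Structure.** Section 2 introduces the benchmarks and a multiscale description of transport. Section 3 gives the algorithms, Section 4 states the guarantees and lower bounds, and Section 5 concludes. Longer proofs are in Appendix A.

**Notation.** Write $\mathcal W=\mathcal W_p$, $W_{ik}=\mathcal W(\mathbb P_i,\mathbb P_k)$, $\mathbb P(g)=\int g\,d\mathbb P$, and $\mathcal B(\mathbb Q,R)$ for a closed Wasserstein ball. For $I\subseteq[M]$, let $\bar{\mathbb P}_I=|I|^{-1}\sum_{i\in I}\mathbb P_i$, with $\bar{\mathbb P}=\bar{\mathbb P}_{[M]}$. Constants $c,C$ depend only on $d,p,\nu,\delta$. Set $L=\lceil C_0\log(Mn)\rceil$, where $C_0$ is large relative to these constants. The relation $a\lesssim b$ means $a\le CL^\kappa b$ for an absolute constant $\kappa$. All selections are taken to be measurable.

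## 2 Proposed methodology

### 2.1 Population benchmarks

We measure heterogeneity by

$$R_{\rm c}(\Psi)^p:=\min_{\mathbb Q,\ u\ge0}\Big\{u+\frac1\nu\,\mathbb E_{\mathbb P\sim\Psi}\big(\mathcal W^p(\mathbb P,\mathbb Q)-u\big)_+\Big\}$$

or by

$$R_{\rm q}(\Psi):=\min\{R:\ \Psi(\mathcal B(\mathbb Q,R))\ge1-\nu/2\text{ for some }\mathbb Q\}.$$

The first is the population version of the soft MDSL objective. The second is a quantile radius, which ignores the location of a fraction $\nu/2$ of the sources. The minima exist by compactness of $\mathcal P(\Xi)$. The definitions and Markov's inequality give

$$\min_{\mathbb Q}\mathbb E\,\mathcal W^p(\mathbb P,\mathbb Q)\le R_{\rm c}^p\le\frac1\nu\min_{\mathbb Q}\mathbb E\,\mathcal W^p(\mathbb P,\mathbb Q),\qquad R_{\rm q}^p\le2R_{\rm c}^p.\tag{2.1}$$

The MDSL ball contains at least $(1-\nu)M$ empirical sources (Han, 2026, Lemma 11). This prevents it from shrinking as $M$ grows.

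**Proposition 1** (Enclosing balls do not pool). *Suppose every source is uniform on $\Xi$, so that $R_{\rm c}=R_{\rm q}=0$. With probability at least $0.9$, every ball containing $(1-\nu)M$ empirical sources has radius at least $cn^{-1/d}$.*

*Proof.* The $\epsilon n^{-1/d}$-neighborhood of one sample has volume at most $(2\epsilon)^d$. Except with probability $2(2\epsilon)^d$, at least half of a second sample lies outside it. The two empirical measures are then at distance at least $\epsilon n^{-1/d}/2$. Choose $\epsilon$ with $2(2\epsilon)^d=1/40$. With probability at least $0.9$, at most a quarter of the pairs are exceptional, whereas any $3M/4$ sources span more than a quarter of the pairs. $\square$

### 2.2 A multiscale description of transport

Let $b$ be the centered cubic B-spline, supported on $[-2,2]$, and let $h_j=2^{-j}$. For $\lambda=(j,z)$ with $j\ge0$ and $z\in h_j\mathbb Z^d$, put

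$$h_\lambda=h_j,\qquad\varphi_\lambda(\xi)=\prod_{e=1}^d b\big((\xi_e-z_e)/h_j\big).$$

Let $\Lambda_j$ index the level-$j$ splines that do not vanish identically on $\Xi$, and let $\Lambda_{\le\ell}=\bigcup_{j\le\ell}\Lambda_j$. Each level is a nonnegative partition of unity on $\Xi$, with at most $4^d$ terms active at any point, and $|\Lambda_j|\le Ch_j^{-d}$.

**Lemma 2** (A smooth witness). *Let $W=\mathcal W(\mathbb P,\mathbb P')$. There are coefficients $|\beta_\lambda|\le C$ such that, for every $\ell$, the function $g_\ell=\sum_{\lambda\in\Lambda_{\le\ell}}\beta_\lambda h_\lambda^p\varphi_\lambda$ satisfies*

$$W^p/2\le(\mathbb P-\mathbb P')(g_\ell)+Ch_\ell^p.$$

*If $p=2$, then also $\int\|\nabla g_\ell\|^2d\mathbb P\le C(W^2+h_\ell^2)$.*

The proof is in Appendix A.2. The gradient bound is essential for $p=2$. A translation by $W$ changes spline averages to first order in $W$, although its transport cost is only $W^2$.

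## 3 Learning and optimization strategies

### 3.1 Comparing two sources

Split each sample into five folds of size $\lfloor n/5\rfloor$, with empirical measures $\widehat{\mathbb P}_i^{0},\dots,\widehat{\mathbb P}_i^{4}$. Let $j_0$ and $J$ be the largest integers with $h_{j_0}\ge r$ and $h_J\ge t_{\rm c}$. Since $t_{\rm c}\le t_{\rm q}\le r$, we have $j_0\le J<L$. Levels $j\le j_0$ are *coarse*, and levels $j_0<j\le J$ are *fine*.

**Weights.** Let $\widehat{\mathbb P}^0=M^{-1}\sum_i\widehat{\mathbb P}_i^0$. For $\lambda=(j,z)$, let $A_{\lambda,j'}=\{\xi:\|\xi-z\|_\infty\le3h_{j'}\}$, and define

$$m^0_\lambda=Lh_j^d+\sum_{j'=0}^{j}\Big(\frac{h_j}{h_{j'}}\Big)^d\widehat{\mathbb P}^0(A_{\lambda,j'}),\qquad m^i_\lambda=m^0_\lambda+\widehat{\mathbb P}^0_i(\varphi_\lambda),\qquad m^{ik}_\lambda=m^i_\lambda+\widehat{\mathbb P}^0_k(\varphi_\lambda).\tag{3.1}$$

These weights sum to at most $CL$ on each level. They are designed so that a source can greatly exceed its weight only by collecting mass from far away.

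Fix $i\ne k$. Put $a_{i\lambda}=\mathbb P_i(\varphi_\lambda)$ and $v_\lambda=h_\lambda^p(a_{i\lambda}-a_{k\lambda})$. Let $\hat{\mathbf v}^e$ be the empirical version of $\mathbf v$ from fold $e$.

**A norm on the coarse levels.** On the coarse indices, define

$$\widehat{\mathbf G}_{\lambda\lambda'}=h_\lambda^2h_{\lambda'}^2\,\widehat{\mathbb P}_i^0\big(\langle\nabla\varphi_\lambda,\nabla\varphi_{\lambda'}\rangle\big),\qquad\mathbf N=\operatorname{diag}\big(h_\lambda^{2p}m_\lambda^{ik}/n\big),$$

$$\mathbf K(\mathbf w)=\big(\operatorname{diag}(m_\lambda^{ik}+w_\lambda)+\mathbf 1\{p=2\}\,r^{-2}\widehat{\mathbf G}\big)^{-1}.$$

Choose a probability vector $\mathbf w$ minimizing $\operatorname{tr}(\mathbf N\mathbf K(\mathbf w))$, and write $\mathbf K=\mathbf K(\mathbf w)$ and $\|\mathbf u\|_{\mathbf K}^2=\mathbf u^\top\mathbf K\mathbf u$. This optimal-design step (compare Kiefer, 1974) prevents the gradient term from concentrating noise in one coordinate. On the coarse indices, fit the pilot

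$$\hat{\mathbf y}=\arg\min_{\mathbf y}\big\{\|\hat{\mathbf v}^1-\mathbf y\|_{\mathbf K}^2+4\tau\|\mathbf y\|_1\big\},\qquad\tau=L^2r^p.\tag{3.2}$$

Both problems are convex and have dimension $O(n)$.

**The statistic.** Let $\mathcal T=\{h_0,\dots,h_J\}$. For $t=h_j\in\mathcal T$, put $\ell=\max\{j,j_0\}$. Extend $\hat{\mathbf y}$ by zero to $\Lambda_{\le\ell}$. Extend $\mathbf K$ to a block-diagonal matrix $\mathbf K_\ell$ with diagonal entries $1/m_\lambda^{ik}$ on the fine indices. Define

$$U_t^{ik}=\|\hat{\mathbf y}\|_1+h_\ell^{-p}(\hat{\mathbf v}^2-\hat{\mathbf y})^\top\mathbf K_\ell(\hat{\mathbf v}^3-\hat{\mathbf y}),\qquad U_t^{ii}=0.\tag{3.3}$$

Because folds 2 and 3 are independent, their sampling noise adds no bias to the quadratic term.

### 3.2 Learning the uncertainty set

Write $\widehat{\mathbb Q}_I=|I|^{-1}\sum_{i\in I}\widehat{\mathbb P}_i^4$. The tuning factors $A'$ and $A$ have the form $CL^\kappa$ and are chosen sufficiently large, in that order. They do not depend on $\Psi$.

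**Algorithm 1** (Certified pooling)

1. For $t\in\mathcal T$, compute $\bar U_t=M^{-2}\sum_{i,k}U_t^{ik}$.
2. Return $\mathcal B(\widehat{\mathbb Q}_{[M]},\widehat R)$, where $\widehat R^p=A\min_{t\in\mathcal T}\{t^p+(\bar U_t)_+\}$.

**Algorithm 2** (Certified pooling with outliers)

1. For $t\in\mathcal T$ with $t\ge t_{\rm q}$, call $(i,k)$ *compatible* if $U_t^{ik}\le A't^p$.
2. Let $I_t$ contain those $i$ for which $(i,k)$ is compatible for at least $(1-0.7\nu)M$ indices $k$. *Accept* $t$ if $|I_t|\ge3M/4$.
3. For the smallest accepted $t$, return $\mathcal B(\widehat{\mathbb Q}_{I_t},\widehat R)$ with $\widehat R=At$. If none is accepted, return all of $\mathcal P(\Xi)$, with $\widehat R=\sqrt d$.

The centers are finitely supported, so the dual reformulation of (1.1) in Han (2026, Proposition 6) applies unchanged.

## 4 Analysis of the proposed methodology

### 4.1 Finite-sample behavior for fixed sources

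In this subsection the sources are arbitrary and fixed. Let $V_t^{ik}\ge0$ be the mean of $U_t^{ik}$ conditional on folds 0 and 1. Variances are conditional on the same folds. Put

$$\Gamma_t=\max\{1,(r/t)^{s-p}\},\qquad\omega_t=\max\{1,\ t^{-d}n^{-2},\ t^{-4p}n^{-2}\}.$$

Then $\omega_t\le M$ for $t\ge t_{\rm c}$, and $\omega_t=1$ for $t\ge t_{\rm q}$.

**Lemma 3** (Properties of the statistic). *With probability at least $1-\delta/10$ over folds 0 and 1, the following holds for every $t\in\mathcal T$. There are numbers $H_i\ge0$, determined by $t$, the sources and fold 0, such that:*

*(a) $W_{ik}^p\lesssim t^p+V_t^{ik}$ for all $i,k$.*

*(b) $V_t^{ik}\lesssim\Gamma_tW_{ik}^p+H_i+H_k$ for all $i,k$. Moreover, $H_i\lesssim\Gamma_t\mathcal W^p(\mathbb P_i,\mu)$ for every probability measure $\mu\le2\bar{\mathbb P}$.*

*(c) For each $i$, all but $\nu M/20$ indices $k$ satisfy $H_i\le C_*\min\{V_t^{ik},V_t^{ki}\}$, where $C_*$ is a constant.*

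*(d) $\operatorname{Var}U_t^{ik}\lesssim\omega_tt^p(t^p+V_t^{ik}+H_i+H_k)$ for all $i,k$.*

The proof is in Appendix A.3. The quantity $H_i$ measures small concentrations of mass that fold 0 has missed. These can inflate the variance for an individual pair. Part (c) shows that they also raise the mean against almost every other source, which allows validity for arbitrary $\Psi$.

**Lemma 4** (Error of the center). *If $I$ is independent of fold 4 and $|I|\ge M/2$, then with probability at least $1-\delta/10$,*

$$\mathcal W(\widehat{\mathbb Q}_I,\bar{\mathbb P}_I)\lesssim(Mn)^{-1/s}\le t_{\rm c}.$$

*Proof.* Given $I$, the variance of $\widehat{\mathbb Q}_I(\varphi_\lambda)$ is at most $C\bar{\mathbb P}_I(\varphi_\lambda)/(Mn)$. Lemma 2 and Cauchy–Schwarz give

$$\mathbb E\,\mathcal W^p(\widehat{\mathbb Q}_I,\bar{\mathbb P}_I)\le Ch_\ell^p+C\sum_{j\le\ell}h_j^{p-d/2}(Mn)^{-1/2}.$$

Take $h_\ell$ within a factor two of $(Mn)^{-1/s}$ and apply Markov's inequality. $\square$

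### 4.2 Out-of-distribution guarantees and optimality

The sources are now i.i.d. draws from $\Psi$.

**Theorem 5** (Valid and adaptive balls). *Under Assumption 1, Algorithms 1 and 2 are valid. For every $\Psi$, with probability at least $1-\delta$, the returned ball has $\Psi$-mass at least $1-\nu$ and*

$$\widehat R\lesssim\rho_{\rm c}(R_{\rm c}(\Psi))\quad\text{for Algorithm 1},\qquad\widehat R\lesssim\rho_{\rm q}(R_{\rm q}(\Psi))\quad\text{for Algorithm 2}.$$

**Theorem 6** (Matching lower bounds). *Let $\widehat{\mathcal U}$ be any valid set, possibly randomized, and let $R\in[0,1]$. For each $\star\in\{{\rm c},{\rm q}\}$, there is a meta-distribution with $R_\star(\Psi)\le R$ under which*

$$\Pr_{\rm train}\big\{\operatorname{diam}_{\mathcal W}\widehat{\mathcal U}\ge cL^{-3}\rho_\star(R)\big\}\ge\tfrac12.$$

*This statement holds for every real $p\ge1$.*

The proofs are in Appendices A.4 and A.5. Running both algorithms with $\delta/2$ and keeping the smaller radius attains both rates at once.

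If $R_{\rm c}\le R$ were known, the proof of Theorem 5 would give coverage with radius $\lesssim R+(Mn)^{-1/s}$. The rest of (1.3) is therefore the price of not knowing the heterogeneity. For $d>2p$, the middle term arises because a few small atoms, which are cheap in transport cost, can conceal a perturbation of nearly all the mass at a finer scale.

**Corollary 7** (Robust decisions). *Let $\mathcal X$ be compact and $f$ continuous, with every $f(\mathbf x,\cdot)$ being $L_f$-Lipschitz. Let $\widehat J(\mathbf x)$ be the worst-case expected cost over either learned ball. With probability at least $1-\delta$, a set of targets $\mathbb P$ of $\Psi$-mass at least $1-\nu$ satisfies*

$$\mathbb E_{\mathbb P}f(\mathbf x,\xi)\le\widehat J(\mathbf x)\le\mathbb E_{\mathbb P}f(\mathbf x,\xi)+2L_f\widehat R\qquad\text{for all }\mathbf x\in\mathcal X.$$

*For each such target, a minimizer of $\widehat J$ is $2L_f\widehat R$-optimal.*

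*Conversely, let $p=1$. On the event in Theorem 6, every target admits a 1-Lipschitz loss whose worst-case mean over $\widehat{\mathcal U}$ exceeds its target mean by at least $cL^{-3}\rho_\star(R)/3$.*

*Proof.* Two members of a learned ball are at $\mathcal W_1$-distance at most $2\widehat R$. For the converse, some member of $\widehat{\mathcal U}$ is at least a third of the diameter away from the target. Both claims now follow from Kantorovich–Rubinstein duality. $\square$

## 5 Concluding remarks

Theorems 5 and 6 solve Problem 1, up to logarithmic factors, for $\mathcal W_1$ and $\mathcal W_2$ in every dimension. A Wasserstein ball achieves the optimal worst-case diameter. In general, however, such a ball must exclude most of the empirical sources while covering most of their laws.

The bounds differ by a power of $\log(Mn)$, so they do not settle the regime of exponentially many sources. The tuning factors are conservative and have not been assessed numerically. Upper bounds for other orders $p$ are not established here.

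## Appendix A Proofs

### A.1 Additional notation

The symbol $\preceq$ denotes the semidefinite order. We use Bernstein's inequality in scalar and matrix form (Tropp, 2012). If independent centered symmetric $D\times D$ matrices satisfy $\|\mathbf X_e\|\le B$ and $\|\sum_e\mathbb E\mathbf X_e^2\|\le\sigma^2$, then

$$\Pr\Big\{\Big\|\sum_e\mathbf X_e\Big\|>u\Big\}\le2D\exp\Big(-\frac{u^2}{2\sigma^2+2Bu/3}\Big).$$

By the choice of $C_0$, a failure probability $e^{-cL}$ absorbs union bounds over polynomially many events in $Mn$. We also use the convexity of $\mathcal W^p$ in each argument under mixtures.

### A.2 Proof of Lemma 2

For $p=1$, take a 1-Lipschitz $g$ on $\mathbb R^d$ with $(\mathbb P-\mathbb P')(g)=W$.

For $p=2$, an optimal coupling $(X,Y)$ satisfies $Y\in\partial u(X)$ for a proper closed convex function $u$ (Villani, 2009). We use Minty's (1962) parametrization of this graph. The Moreau envelope $\tilde u(w)=\min_\xi\{u(\xi)+\|w-\xi\|^2/2\}$ satisfies $\nabla\tilde u(X+Y)=Y$, and $w\mapsto w-2\nabla\tilde u(w)$ is 1-Lipschitz.

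Set $g(\xi)=\|\xi\|^2-\tilde u(2\xi)$. Then $\nabla g$ is 2-Lipschitz and $\nabla g((X+Y)/2)=X-Y$. Taylor expansion at the midpoint gives

$$g(X)-g(Y)\ge\tfrac12\|X-Y\|^2,\qquad\|\nabla g(X)\|\le2\|X-Y\|.$$

In both cases, normalize $g(0)=0$, so that $|g|\le C$ on $[-2,3]^d$. Put $g_j=\sum_zg(z)\varphi_{(j,z)}$. This operation is local and reproduces affine functions. Hence $|g_j-g|\le Ch_j^p$, and for $p=2$ also $\|\nabla g_j-\nabla g\|\le Ch_j$. Both asserted inequalities follow.

It remains to bound the coefficients. The spline $b$ has refinement mask $(1,4,6,4,1)/8$. Thus the coefficient of $\varphi_{(j,z)}$ in $g_{j-1}$ is an average of values of $g$, symmetric about $z$ and within distance $Ch_j$ of it. This average differs from $g(z)$ by at most $Ch_j^p$. The identity $g_\ell=g_0+\sum_{j=1}^\ell(g_j-g_{j-1})$ gives the expansion. $\square$

### A.3 Proof of Lemma 3

It suffices to treat $i\ne k$ and $t=h_\ell$ with $\ell\ge j_0$, so that $t\le2r$. The claims for larger $t$ follow from those for $h_{j_0}$.

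*Step 1: concentration of the weights.* Bernstein's inequality gives, simultaneously for all indices,

$$a_{i\lambda}\le2\widehat{\mathbb P}_i^0(\varphi_\lambda)+CL/n,\qquad\bar{\mathbb P}(A_{\lambda,j'})\le2\widehat{\mathbb P}^0(A_{\lambda,j'})+CL/(Mn).$$

Put $\theta_\lambda=\max\{1,1/(nh_\lambda^d)\}$. Since $h_\lambda^d\ge1/(Mn)$, there is a constant $C_1\ge1$ with

$$a_{i\lambda}\le C\theta_\lambda m_\lambda^i,\qquad2\bar{\mathbb P}(A_{\lambda,j'})\le C_1(h_{j'}/h_\lambda)^dm_\lambda^0.\tag{A.1}$$

On coarse levels $\theta_\lambda=1$, and on fine levels $\theta_\lambda\le(r/h_\lambda)^s$.

Since $\sum_\lambda\varphi_\lambda\le L$, every vector $\mathbf c$ satisfies

$$\Big(\sum_\lambda c_\lambda h_\lambda^p\varphi_\lambda\Big)^2\le L\sum_\lambda c_\lambda^2h_\lambda^{2p}\varphi_\lambda.\tag{A.2}$$

The covariance $\boldsymbol\Sigma$ of $\hat{\mathbf v}^e$ therefore obeys

$$\boldsymbol\Sigma\preceq CL\operatorname{diag}\big(h_\lambda^{2p}(a_{i\lambda}+a_{k\lambda})/n\big).\tag{A.3}$$

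*Step 2: concentration of the gradient form.* Steps 2–4 concern only coarse indices. Let $p=2$, $\mathbf G=\mathbb E\widehat{\mathbf G}$ and $\mathbf F=\operatorname{diag}(h_\lambda^d)$. Coarse levels satisfy $h_j^{2-d}\le r^{2-s}=nr^2$. At every point, Cauchy–Schwarz gives

$$\Big\|\nabla\sum_\lambda c_\lambda h_\lambda^2\varphi_\lambda\Big\|^2\le C\Big(\sum_{j\le j_0}h_j^{2-d}\Big)\mathbf c^\top\mathbf F\mathbf c\le CLnr^2\,\mathbf c^\top\mathbf F\mathbf c.$$

Conjugate the summands of $\widehat{\mathbf G}$ by $(\mathbf G+L^2r^2\mathbf F)^{-1/2}$. They become positive semidefinite matrices of norm at most $C/L$, whose means sum to at most the identity. Matrix Bernstein with $u=1/2$ yields

$$\mathbf G\preceq2\widehat{\mathbf G}+L^2r^2\mathbf F,\qquad\widehat{\mathbf G}\preceq2\mathbf G+L^2r^2\mathbf F.\tag{A.4}$$

Since $m_\lambda^{ik}\ge Lh_\lambda^d$, it follows that $\mathbf G\preceq2Lr^2\mathbf K^{-1}$.

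*Step 3: coordinatewise noise.* The derivative of the design objective in $w_\lambda$ is $-(\mathbf{KNK})_{\lambda\lambda}$. Optimality on the simplex gives, for every $\lambda$,

$$(\mathbf{KNK})_{\lambda\lambda}\le\operatorname{tr}\big(\mathbf{NK}\operatorname{diag}(\mathbf w)\mathbf K\big)\le\operatorname{tr}(\mathbf{NK})\le\frac Cn\sum_{j\le j_0}h_j^{2p-d}\le CLr^{2p}.$$

Condition on fold 0. Let $\mathbf c$ be a column of $\mathbf K$, and put $\sigma^2=\mathbf c^\top\mathbf N\mathbf c\le CLr^{2p}$. By (A.1) and (A.3), $\mathbf c^\top\hat{\mathbf v}^1$ has variance at most $CL\sigma^2$. By (A.2) and $m_\lambda^{ik}\ge L/n$, each observation contributes at most $C\sigma$ in absolute value. Bernstein's inequality bounds the deviation by $CL\sigma$. Hence, for all pairs,

$$\|\mathbf K(\hat{\mathbf v}^1-\mathbf v)\|_\infty\le CL^{3/2}r^p\le\tau.\tag{A.5}$$

The bounds (A.1), (A.4) and (A.5) hold together with probability at least $1-\delta/10$. We work on this event.

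*Step 4: the pilot.* We first find a decomposition

$$\mathbf v=\mathbf y+\mathbf z,\qquad\|\mathbf y\|_1\le CLW_{ik}^p,\qquad\|\mathbf z\|_{\mathbf K}^2\le2Lr^pW_{ik}^p.$$

Let $(X,Y)$ optimally couple $\mathbb P_i$ and $\mathbb P_k$. For $p=1$, take $\mathbf z=0$ and use $\sum_{\Lambda_j}\|\nabla\varphi_\lambda\|\le C/h_j$.

For $p=2$, take $z_\lambda=h_\lambda^2\mathbb E\langle\nabla\varphi_\lambda(X),X-Y\rangle$. Taylor's formula and $\sum_{\Lambda_j}\|\nabla^2\varphi_\lambda\|\le C/h_j^2$ give the bound on $\mathbf y$. The bound on $\mathbf z$ follows by duality from

$$(\mathbf c^\top\mathbf z)^2\le W_{ik}^2\,\mathbf c^\top\mathbf G\mathbf c\le2Lr^2W_{ik}^2\,\mathbf c^\top\mathbf K^{-1}\mathbf c.$$

Now compare $\hat{\mathbf y}$ with $\mathbf y$ in (3.2) and use (A.5), as in the basic inequality for the Lasso (Bühlmann and van de Geer, 2011). This gives

$$\|\mathbf v-\hat{\mathbf y}\|_{\mathbf K}^2+2\tau\|\hat{\mathbf y}\|_1\le\|\mathbf z\|_{\mathbf K}^2+6\tau\|\mathbf y\|_1\lesssim r^pW_{ik}^p.\tag{A.6}$$

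*Step 5: part (a).* Write $S=\|\mathbf v-\hat{\mathbf y}\|_{\mathbf K_\ell}^2$, so that $V_t^{ik}=\|\hat{\mathbf y}\|_1+S/t^p$. Take $\boldsymbol\beta$ from Lemma 2 for $(\mathbb P_i,\mathbb P_k)$. Its gradient bound and (A.4) imply

$$\boldsymbol\beta^\top\mathbf K_\ell^{-1}\boldsymbol\beta\lesssim1+\mathbf 1\{p=2\}W_{ik}^2/r^2.$$

Splitting $\boldsymbol\beta^\top\mathbf v=\boldsymbol\beta^\top\hat{\mathbf y}+\boldsymbol\beta^\top(\mathbf v-\hat{\mathbf y})$ gives

$$W_{ik}^p\lesssim t^p+\|\hat{\mathbf y}\|_1+\big(1+\mathbf 1\{p=2\}W_{ik}/r\big)\sqrt S.$$

Use $\sqrt S\le t^p+S/t^p$. For $p=2$, absorb $W_{ik}$ into the left side by Young's inequality and use $r\ge t/2$. This proves (a).

*Step 6: part (b).* Put $\gamma=\nu/20$. Call a fine index $\lambda\in\Lambda_{\le\ell}$ *heavy for $i$* if $a_{i\lambda}>(8C_1/\gamma)m_\lambda^i$, and define

$$H_i=t^{-p}\sum_{\lambda\text{ heavy for }i}h_\lambda^{2p}\,a_{i\lambda}^2/m_\lambda^i.$$

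The function $\sqrt b$ is Lipschitz. For an optimal coupling $(X,Y)$, Cauchy–Schwarz gives

$$\sum_{\lambda\in\Lambda_j}\frac{(a_{i\lambda}-a_{k\lambda})^2}{a_{i\lambda}+a_{k\lambda}}\le2\sum_{\lambda\in\Lambda_j}\mathbb E\Big(\sqrt{\varphi_\lambda(X)}-\sqrt{\varphi_\lambda(Y)}\Big)^2\le C\,\mathbb E\min\Big\{1,\frac{\|X-Y\|^2}{h_j^2}\Big\}\le\frac{CW_{ik}^p}{h_j^p},$$

with $0/0=0$. Consider a fine index with $a_{i\lambda}\ge a_{k\lambda}$, the other case being symmetric. If it is not heavy for $i$, then $m_\lambda^{ik}\ge c(a_{i\lambda}+a_{k\lambda})$. If it is heavy, then $(a_{i\lambda}-a_{k\lambda})^2/m_\lambda^{ik}\le a_{i\lambda}^2/m_\lambda^i$. Together with (A.6) and $(r/t)^p\le\Gamma_t$, this proves the first claim of (b).

For the second claim, let $(X,Z)$ optimally couple $\mathbb P_i$ and $\mu$. Fix an index $\lambda$ that is heavy for $i$, and write $h=h_\lambda$, $a=a_{i\lambda}$ and $u=a/m_\lambda^i$. Choose the largest $h_{j'}\in[h,1]$ with $C_1(h_{j'}/h)^d\le u/2$. The value $h$ qualifies. By (A.1),

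$$\mu(A_{\lambda,j'})\le a/2.$$

Since $A_{\lambda,0}\supseteq\Xi$, this forces $j'>0$. Maximality then gives $h_{j'}\ge chu^{1/d}$.

If $\varphi_\lambda(X)>0$ and $Z\notin A_{\lambda,j'}$, then $\|X-Z\|\ge h_{j'}$. Hence

$$e_\lambda:=\mathbb E\big[\varphi_\lambda(X)\|X-Z\|^p\big]\ge c\,a\,h^pu^{p/d}.$$

Using $1\le u\le C(r/h)^s$, $s\ge\max\{d,2p\}$ and $h\ge t$, we obtain

$$h^{2p}au\le Ch^pu^{1-p/s}e_\lambda\le Ch^p(r/h)^{s-p}e_\lambda\le Ct^p\Gamma_te_\lambda.$$

On each level the $e_\lambda$ sum to at most $\mathcal W^p(\mathbb P_i,\mu)$. This proves (b).

*Step 7: part (c).* Fix $\lambda$ heavy for $i$. The averages over $k$ of $a_{k\lambda}$ and $\widehat{\mathbb P}_k^0(\varphi_\lambda)$ are at most $C_1m_\lambda^0$ and $m_\lambda^0$, respectively. By Markov's inequality, all but $\gamma M/2$ indices $k$ satisfy

$$a_{k\lambda}\le a_{i\lambda}/2,\qquad m_\lambda^{ik}\le(1+4/\gamma)m_\lambda^i.$$

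For these $k$, we have $(a_{i\lambda}-a_{k\lambda})^2/m_\lambda^{ik}\ge c\,a_{i\lambda}^2/m_\lambda^i$.

For each $k$, consider the share of $H_i$ carried by the indices $\lambda$ at which $k$ is exceptional. Its average over $k$ is at most $\gamma/2$, so it exceeds $1/2$ for at most $\gamma M$ indices. The fine parts of $V_t^{ik}$ and $V_t^{ki}$ coincide, and (c) follows.

*Step 8: part (d).* By independence of folds 2 and 3,

$$t^{2p}\operatorname{Var}U_t^{ik}=2(\mathbf v-\hat{\mathbf y})^\top\mathbf K_\ell\boldsymbol\Sigma\mathbf K_\ell(\mathbf v-\hat{\mathbf y})+\operatorname{tr}\big((\mathbf K_\ell\boldsymbol\Sigma)^2\big).$$

Put $q_\lambda=h_\lambda^{2p}(a_{i\lambda}+a_{k\lambda})/(nm_\lambda^{ik})$. By (A.3) and $\mathbf K_\ell\preceq\operatorname{diag}(1/m_\lambda^{ik})$, the right side is $\lesssim S\max_\lambda q_\lambda+\sum_\lambda q_\lambda^2$.

For $t\le h\le1$, the definition of $\omega_t$ gives

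$$n^{-1}\le\omega_tt^{2p},\qquad h^{2p-d}n^{-2}\le\omega_tt^{2p},\qquad h^{4p-d}n^{-2}\le\omega_tt^{4p}.$$

The first two bounds and (A.1) imply $\max_\lambda q_\lambda\le C\omega_tt^{2p}$. Next,

$$q_\lambda^2\le2h_\lambda^{4p}n^{-2}\big[(a_{i\lambda}/m_\lambda^i)^2+(a_{k\lambda}/m_\lambda^k)^2\big].$$

Ratios at coarse or non-heavy indices are bounded, so they contribute $\lesssim\omega_tt^{4p}$ in total. At heavy indices, use $1/m_\lambda^i\le h_\lambda^{-d}$. Their contribution is at most $2\omega_tt^{3p}(H_i+H_k)$. Since $S\le t^pV_t^{ik}$, part (d) follows. $\square$

### A.4 Proof of Theorem 5

Let $\mathcal B_0=\mathcal B(\mathbb Q_0,R_0)$ be a smallest ball of $\Psi$-mass at least $1-\nu$. We show that each algorithm's ball contains $\mathcal B_0$.

By minimality, $\Psi\{\mathbb P:\mathcal W(\mathbb P,\mathbb Q)\ge R_0\}\ge\nu$ for every $\mathbb Q$. For $M\ge M_0$, Hoeffding's inequality and a union bound give the following with probability at least $1-\delta/10$.

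- (G1) For every $i$, at least $0.9\nu M$ indices $k$ have $W_{ik}\ge R_0$.
- (G2) At least $0.7M$ sources lie in $\mathcal B_0$.
- (G3) At least $(1-0.6\nu)M$ sources lie in a fixed ball attaining $R_{\rm q}$.

We also work on the events of Lemmas 3 and 4. For each algorithm we use two further events, each with failure probability at most $\delta/10$. Note that

$$t\ge\max\{R,\ r(R/r)^{p/s}\}\quad\Longrightarrow\quad\Gamma_tR^p\le t^p.\tag{A.7}$$

*Algorithm 1.* Let $\mathcal D=M^{-2}\sum_{i,k}W_{ik}^p$, and let $\bar V_t$ be the average of the $V_t^{ik}$. Conditionally, each $U_t^{ik}$ is independent of all but $4M$ of these statistics. Lemma 3(c) bounds the average of the $H_i$ by $C\bar V_t$. Part (d) and $\omega_t\le M$ then give

$$\operatorname{Var}\bar U_t\lesssim t^p(t^p+\bar V_t).$$

By Chebyshev's inequality and a union bound, $|\bar U_t-\bar V_t|\le\bar V_t/2+CL^\kappa t^p$ for all $t\in\mathcal T$. Apply parts (a) and (b), the latter with $\mu=\bar{\mathbb P}$ and convexity, to obtain

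$$\mathcal D\lesssim t^p+(\bar U_t)_+\lesssim t^p+\Gamma_t\mathcal D.\tag{A.8}$$

By (G1), $R_0^p\le C\mathcal D$. For $\mathbb P_k\in\mathcal B_0$, we have $\mathcal W(\mathbb P_i,\mathbb Q_0)\le W_{ik}+R_0$. Averaging and using (G2) gives $\mathcal W^p(\bar{\mathbb P},\mathbb Q_0)\le C\mathcal D$. By Lemma 4,

$$\big(\mathcal W(\widehat{\mathbb Q}_{[M]},\mathbb Q_0)+R_0\big)^p\lesssim\mathcal D+(Mn)^{-p/s}.$$

The first inequality of (A.8) shows that the returned ball contains $\mathcal B_0$ when $A$ is large enough.

For the size, (2.1) gives $\mathbb E\mathcal D\le2^pR_{\rm c}^p$, so $\mathcal D\le CR_{\rm c}^p$ by Markov's inequality. If $R_{\rm c}>1$, take $t=1$. Otherwise take the smallest $t\in\mathcal T$ with $t\ge\max\{t_{\rm c},R_{\rm c},r(R_{\rm c}/r)^{p/s}\}$. Then (A.7) and (A.8) give $\widehat R\lesssim\rho_{\rm c}(R_{\rm c})$.

*Size for Algorithm 2.* The claim is trivial if $R_{\rm q}>1$. Otherwise take the smallest $t\in\mathcal T$ with $t\ge\max\{t_{\rm q},R_{\rm q},r(R_{\rm q}/r)^{p/s}\}$.

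Call the sources in (G3) inliers. Their average $\mu$ satisfies $\mu\le2\bar{\mathbb P}$, and each inlier is within $2R_{\rm q}$ of $\mu$ and of every other inlier. By Lemma 3(b), (d) and (A.7), the statistic of an inlier pair has mean $\lesssim t^p$ and variance $\lesssim t^{2p}$.

For large $A'$, such a pair is incompatible with probability at most $\nu\delta/1000$. By Markov's inequality, at most $0.01\nu M^2$ inlier pairs are incompatible. Thus at most $0.1M$ inliers have more than $0.1\nu M$ incompatible inlier partners. The remaining inliers belong to $I_t$ and number at least $3M/4$. Hence $t$ is accepted, and $\widehat R\le At\lesssim\rho_{\rm q}(R_{\rm q})$.

*Coverage for Algorithm 2.* Fix $t\ge t_{\rm q}$. Call a pair *$u$-regular* if $\max\{H_i,H_k\}\le C_*V_t^{ik}+u$. For such a pair, conditionally on folds 0 and 1,

$$V_t^{ik}\Pr\{(i,k)\text{ is compatible}\}\lesssim t^p+u.\tag{A.9}$$

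This is immediate if $V_t^{ik}\le2A't^p+u$. Otherwise Lemma 3(d) bounds the variance by $\lesssim t^pV_t^{ik}$, and Chebyshev's inequality bounds the probability by $\lesssim t^p/V_t^{ik}$.

Let $Z(u)$ be $M^{-2}$ times the sum of $V_t^{ik}$ over compatible $u$-regular pairs. Choose an upper quartile $H$ of the $H_k$, so that at least $3M/4$ of them are at most $H$ and at least $M/4$ are at least $H$. This choice does not involve folds 2 and 3. By (A.9) and Markov's inequality, simultaneously for all $t\ge t_{\rm q}$,

$$Z(0)\lesssim t^p,\qquad Z(H)\lesssim t^p+H.$$

Suppose $t$ is accepted. By Lemma 3(c), at most $0.1\nu M^2$ pairs fail to be 0-regular. We count three families of pairs.

First, (G1) gives at least $\frac34(0.2\nu)M^2$ compatible pairs with $W_{ik}\ge R_0$. At least $0.05\nu M^2$ of them are 0-regular. Lemma 3(a) yields $R_0^p\lesssim t^p+Z(0)\lesssim t^p$.

Second, at least $\frac34(\frac14-0.7\nu)M^2\ge0.05M^2$ compatible pairs have $H_k\ge H$. At least $0.025M^2$ of them are 0-regular. Hence $H\le CZ(0)\lesssim t^p$.

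Third, fix $i\in I_t$. By (G2) and Lemma 3(c), there are at least

$$(0.7-0.7\nu-0.25-\nu/20)M\ge M/4$$

indices $k$ such that $\mathbb P_k\in\mathcal B_0$ and $(i,k)$ is compatible and $H$-regular. Convexity, the triangle inequality and Lemma 3(a) now give

$$\mathcal W^p(\bar{\mathbb P}_{I_t},\mathbb Q_0)\lesssim R_0^p+t^p+Z(H)\lesssim t^p.$$

The selected set $I_t$ does not depend on fold 4, so Lemma 4 applies. For large $A$, the returned ball contains $\mathcal B_0$. $\square$

### A.5 Proof of Theorem 6

We use the following comparison principle. Suppose the training data under $\Psi_0$ and $\Psi_1$ have total variation distance at most $1/4$. Suppose also that $\Psi_0(\mathcal A_0)>\nu$ and $\Psi_1(\mathcal A_1)>\nu$. By (1.2), under $\Psi_0$ the set $\widehat{\mathcal U}$ meets both $\mathcal A_0$ and $\mathcal A_1$ with probability at least $1-2\delta-1/4\ge1/2$. Its diameter is then at least the distance between them.

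**Lemma 8** (Matching moments). *For $0<\eta\le1/2$, there are laws $\pi_0,\pi_1$ on $[-\eta,L^2]$ with equal moments up to order $L$, such that*

$$\mathbb E_{\pi_0}|u|\le5\eta^2,\qquad\pi_0\{u\ne0\}\le5\eta^2,\qquad\pi_1\{|u|\ge\eta\}=1.$$

*Proof.* Let

$$\Omega(u)=u(u^2-\eta^2)\prod_{l=1}^L(1-u/l^2),\qquad\sigma=\eta^2\sum_{\Omega(u)=0}\frac{\delta_u}{\Omega'(u)}.$$

By Lagrange interpolation, $\sigma$ annihilates polynomials of degree at most $L$. It has mass $-1$ at zero and positive mass at $\pm\eta$. Moreover,

$$\prod_{l'\ne l}\Big|1-\frac{l^2}{l'^2}\Big|=\frac{(L-l)!(L+l)!}{2(L!)^2}\ge\frac12,$$

so $|\sigma(\{l^2\})|\le8\eta^2/(3l^4)$. The negative and positive parts of $\sigma$ have equal mass, at least one. Normalize them to obtain $\pi_0$ and $\pi_1$, and use $\frac83\sum_ll^{-2}<5$. $\square$

It suffices to treat each term of the rates separately. By (2.1), a lower bound under $R_{\rm c}\le R/2$ also applies under $R_{\rm q}\le R$. For the middle term we may assume $0<R\le r$, since otherwise that term is at most $R$.

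*The term $R$.* Let $\Psi_0=\Psi_1$ be uniform on $\{\delta_0,\delta_{Re_1}\}$, where $e_1$ is the first coordinate vector. Then $R_{\rm c}\le R$, and the comparison principle gives diameter at least $R$.

*The term $(Mn)^{-1/d}$.* Choose $4Mn$ points at mutual distances at least $c(Mn)^{-1/d}$, grouped into $2Mn$ pairs. Select one point uniformly from each pair. Let $\mathbb P$ be uniform on the selected points, and let $\Psi=\delta_{\mathbb P}$.

Obtain $\mathbb P'$ by reversing the selection in every pair absent from the data. Then $(\mathbb P',\text{data})$ and $(\mathbb P,\text{data})$ have the same law. Hence both laws belong to $\widehat{\mathcal U}$ with probability at least $1-2\delta$. At least half of the pairs are reversed, so $\mathcal W(\mathbb P,\mathbb P')\ge c(Mn)^{-1/d}$. Some fixed selection therefore gives the bound, with $R_{\rm c}=0$.

*The term $(Mn^2)^{-1/(4p)}$.* Let $\mathbb B_\theta=\frac{1+\theta}2\delta_0+\frac{1-\theta}2\delta_{e_1}$, so that $\mathcal W^p(\mathbb B_\theta,\mathbb B_0)=|\theta|/2$. The likelihood ratio of one sample relative to $\theta=0$ is $\prod_{e=1}^n(1+\theta\epsilon_e)$, with independent uniform signs $\epsilon_e$. If the $m$-th moments of two priors on $\theta$ differ by $\Delta_m$, their mixture likelihood ratios have squared $L^2$-distance

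$$\sum_m\binom nm\Delta_m^2.\tag{A.10}$$

Compare $\theta=0$ with $\theta$ uniform on $\{\pm\theta_*\}$, where $\theta_*=(Mn^2)^{-1/4}/2$. The chi-square divergence for all $M$ sources is at most $\cosh(n\theta_*^2)^M-1\le e^{1/32}-1$. The comparison principle gives diameter at least $(\theta_*/2)^{1/p}$, again with $R_{\rm c}=0$.

*The middle term for $d\le2p$, and the term $n^{-1/(2p)}$.* Let $\Psi_0,\Psi_1$ be the laws of $\mathbb B_\theta$ for $\theta=u/(L^2\sqrt n)$, with $u\sim\pi_0$ or $u\sim\pi_1$. The sum (A.10) is at most $4\sum_{m>L}1/m!$, so the full data laws are within $1/4$ in total variation.

If $\eta^2\le\nu/10$, then $\Psi_0(\{\mathbb B_0\})\ge1-\nu/2$. The comparison principle gives

$$(\operatorname{diam}\widehat{\mathcal U})^p\ge\frac{\eta}{2L^2\sqrt n}.$$

Taking $\eta^2=\nu/10$ proves the term $n^{-1/(2p)}$ with $R_{\rm q}=0$, in every dimension. For $d\le2p$, we have $r^p=n^{-1/2}$. Take $\eta^2=(\nu/10)(R/r)^p$. Then (2.1) and Lemma 8 give $R_{\rm c}(\Psi_0)\le R$, and the diameter is at least $cL^{-2}\sqrt{rR}$.

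*The middle term for $d>2p$, and the term $n^{-2/d}$.* Fix an integer $N\ge2$ and set $\eta=1/N$. Choose $n$ blocks of $N+1$ points, each of diameter at most $Cn^{-1/d}$, with all points at mutual distances at least $c(nN)^{-1/d}$. Every source gives mass $1/n$ to each block.

Independently in each block, draw $u_1,\dots,u_N$ i.i.d. from $\pi_0$ or from $\pi_1$. Give the first $N$ points conditional masses $(u_l+\eta)/(2L^3)$, and give the remainder to the last point. If the remainder is negative, which we call overflow, reset all $u_l$ in that block to zero. This defines $\Psi_0$ and $\Psi_1$. Let $\mathbb Q$ be the law with all $u_l=0$.

To compare the data laws, put $Y=\sum_l(u_l+\eta)/(2L^2)$ before resetting. Its summands lie in $[0,1]$, and $\mathbb EY\le1$ under both priors because their means agree. Thus $\mathbb Ee^Y\le e^2$. Overflow means $Y>L$, and

$$\Pr\{Y>L\}\le\mathbb E\big[(2Y/L)^L\mathbf 1\{Y>L\}\big]\le(2/e)^L\,\mathbb Ee^Y\le e^2(2/e)^L.\tag{A.11}$$

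The block counts have the same law under both hypotheses, and each exceeds $L$ with probability at most $1/L!$. Given the counts, the blocks are independent.

Consider a block with at most $L$ observations. Without resetting, the mass assigned to any observation sequence is a polynomial in $(u_l)$ of degree at most $L$. Its expectation is therefore the same under both priors. On overflow, these formal masses have absolute sum at most $(2Y/L)^L$. By (A.11), the two actual laws of the block are within $2e^2(2/e)^L$ in total variation. Summing over the $Mn$ blocks bounds the distance between the full data laws by $1/4$.

Transport within blocks and Lemma 8 give

$$\mathbb E_{\Psi_0}\mathcal W^p(\mathbb P,\mathbb Q)\le\frac{Cn^{-p/d}}{NL^3}.\tag{A.12}$$

Under $\Psi_1$, no block of a source overflows with probability at least $1/2$. Every $|u_l|$ is then at least $1/N$, so $\mathbb P$ and $\mathbb Q$ differ by at least $1/(4L^3)$ in total variation. Consequently,

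$$\mathcal W^p(\mathbb P,\mathbb Q)\ge\Delta^p:=c(nN)^{-p/d}L^{-3}.$$

For $d>2p$, take $N=\lceil C_2(r/R)^p\rceil$ with $C_2$ a large constant. By (A.12) and (2.1), $R_{\rm c}(\Psi_0)\le R$. Since $p/d<1$, Markov's inequality also gives $\Psi_0(\mathcal B(\mathbb Q,\Delta/2))\ge1/2$. The comparison principle yields diameter at least $\Delta/2\ge cL^{-3}r(R/r)^{p/d}$.

Finally, in any dimension take $N=\lceil10n/\nu\rceil$. Then $\Psi_0(\{\mathbb Q\})\ge1-5n/N\ge1-\nu/2$, so $R_{\rm q}(\Psi_0)=0$. The diameter is at least $\Delta\ge cL^{-3}n^{-2/d}$. This accounts for every term of (1.3) and (1.4). $\square$
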